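# Online speed scaling with memory/cache: tight trade-offs between memory speed and cache size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the with-cache model of speed scaling, each job has a workload, executed at power $s^\alpha$ ($\alpha>1$), and a preemptive memory operation, which is waived if the job permanently receives a cache slot. We ask whether the cache can be filled online. The online algorithm places each job irrevocably at its release and is compared with an offline optimum that has $N$ slots, where $N$ is known. In return, it has $M$ slots and memory that is $g$ times faster. If $g\le 2$, no value of $M$ gives a finite competitive ratio for energy. For each fixed $g>2$, the number of slots necessary and sufficient for a constant ratio is $\Theta(N^{1+1/(\lceil g\rceil-2)})$. For $M=N$, the critical memory speed is $(1+o(1))\ln N$. More generally, for $N\le M\le N^{1+o(1)}$ it is $(1+o(1))\kappa\ln N$, where $\kappa\in(0,1]$ solves $\kappa e^{1/\kappa-1}=M/N$. The algorithms are deterministic, and the lower bounds also hold for randomized algorithms. If all memory operations have the same length, $O(N)$ slots suffice for every fixed $g>1$.

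**Keywords** Speed scaling · Energy efficiency · Online scheduling · Memory operation time · Cache locking · Resource augmentation

## 1 Introduction

A processor with dynamic voltage scaling saves energy by running no faster than its deadlines require. On a battery-powered device, the jobs are rarely known in advance, so the speed has to be chosen as they arrive.

The standard formulation is the *ideal model* of Yao et al. (1995). Jobs have release times, deadlines and workloads, and speed $s$ draws power $s^\alpha$. Yao et al. solved the offline problem and proposed the online rules Average Rate and Optimal Available (OA). Bansal et al. (2007) proved that OA is $\alpha^\alpha$-competitive. In the ideal model, then, ignorance of the future costs only a constant factor.

Time spent waiting for memory does not shrink when the processor accelerates (Seth et al. 2003). Wu et al. (2018) accordingly gave each job a fixed memory operation time, obtaining the *non-cache model*. In their *with-cache model*, $N$ jobs can be locked in a cache and need no memory operation. They showed that the with-cache problem is NP-complete. They also gave a $(2\alpha\frac{g}{g-1})^\alpha/2$-approximation for the case in which the algorithm's memory is $g>1$ times faster than that of the optimum. Their algorithm sets the processor speed by Average Rate, but it plans the memory operations and the cache with an offline dynamic program of Baptiste (1999).

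This raises a question on which we know of no earlier work. Can the cache also be filled online, and how much faster memory or how much larger a cache does that take? We require each job to be placed in the cache or in memory when it arrives, and we give the online algorithm $M$ slots and $g$-speed memory.

We determine the trade-off between these two resources. Although any $g>1$ suffices offline, no online algorithm is competitive for $g\le2$, however large its cache (Theorem 2). For fixed $g>2$, a constant competitive ratio requires, and can be achieved with,
$$M=\Theta\big(N^{1+1/(\lceil g\rceil-2)}\big)$$
slots (Theorem 3). Thus the order is $N^2$ for $2<g\le3$, it is $N^{3/2}$ for $3<g\le4$, and so on. With the same cache as the optimum, the critical speed is $(1+o(1))\ln N$. Doubling the cache lowers it to about $0.373\ln N$, and we find the leading constant throughout the range $N\le M\le N^{1+o(1)}$ (Theorem 4). These barriers are caused by unequal memory operation times, and they disappear in the uniform model of Wu et al. (Theorem 5).

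The closest earlier work concerns admission control, because caching a job amounts to rejecting its memory operation. Blum et al. (2001) and Alon et al. (2009) minimize the number of rejected requests in networks, but allow an accepted request to be dropped later. For deadline scheduling with commitment on arrival, Chen et al. (2020) show that no online algorithm has a bounded ratio for the number of completed jobs. Lam and To (2001) match the offline value with speed $O(\log k)$, where $k$ is the ratio between the largest and smallest value per unit of processing time. When jobs are counted, $k$ is the ratio between the longest and shortest job, which is not bounded in terms of $N$. Our bounds depend on neither the job lengths nor the number of jobs, and they carry over to minimizing rejections with commitment on arrival (Sect. 4.3).

Several ingredients are borrowed. The polymatroid behind our algorithms is familiar from scheduling with controllable processing times (see Shioura et al. 2016). Integrating a rank function over level sets is the usual way to express the value of the polymatroid greedy algorithm, and batches of ever smaller jobs are a standard adversary in online admission problems. Finally, the reciprocal of our constant $\kappa$ has appeared before, as the optimal randomized ratio for the buyback problem (Ashwinkumar and Kleinberg 2009).

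Section 2 defines the online model. Section 3 schedules the jobs once their placement is given. Section 4 proves a general lower bound, constructs a fractional placement, and rounds it in two ways to match the bound. Section 5 concludes.

## 2 Formulation

An instance consists of jobs $J_j=(r_j,d_j,w_j,c_j)$, $1\le j\le n$, indexed in order of release. Job $j$ has a *window* $I_j=[r_j,d_j]$ of positive length, a workload $w_j\ge0$ and a memory operation time $c_j\ge0$. It is *inside* an interval $I$ if $I_j\subseteq I$.

Every job is placed either in the cache or in memory. A cached job takes one slot, which is never released. With *$g$-speed memory*, a job in memory needs $c_j/g$ time units of memory operation within its window. Every job needs $w_j$ units of computation within its window. At any moment the processor computes for one job, performs the memory operation of one job, or is idle. Both activities may be preempted and may occur in either order. The energy is $\int s(t)^\alpha\,dt$, where $s(t)$ is the computation speed and $\alpha>1$ is fixed. This is the model of Wu et al. (2018). It is *uniform* if all $c_j$ are equal.

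Let $N$ and $M$ be positive integers. An instance is *$N$-feasible* if it has a feasible schedule with 1-speed memory and at most $N$ cached jobs. The least energy of such a schedule is $\mathrm{OPT}_N$.

**Definition 1** A *$(g,M)$-algorithm* knows $N$, learns each job at its release, and must then place it irrevocably. It may inspect all jobs with the same release time together. On every $N$-feasible instance, it produces a feasible schedule with $g$-speed memory and at most $M$ cached jobs. It is *$R$-competitive* if its energy on every such instance is at most $R\cdot\mathrm{OPT}_N$.

A randomized algorithm must be feasible with probability one. Its bounds on slots and energy need only hold in expectation, on each fixed instance.

The *load* of a set $A$ of jobs is
$$\sup_I\ \frac1{|I|}\sum_{j\in A:\ I_j\subseteq I}c_j ,$$
where $I$ ranges over intervals of positive length. For an $N$-feasible instance, $X$ denotes the cached set of a feasible offline schedule. Thus $|X|\le N$, and the jobs outside $X$ have load at most 1. Consequently, for every interval $I$ and every $a\ge0$,
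$$\sum_{j:\ I_j\subseteq I,\ c_j\le a}c_j\le |I|+Na. \tag{1}$$

## 3 Non-cache model

In this section the placement is revealed together with the jobs, so cached jobs simply have no memory operation. We show that a bound on the load suffices for a competitive schedule. We use the classical criterion for the earliest-deadline-first rule, EDF (Horn 1974). The version with a variable rate follows by measuring time with $\int\sigma$.

**Fact 1** *Let a server work at a piecewise constant rate $\sigma(t)\ge0$, and let job $j$ demand $p_j$ units of service in $I_j$. EDF meets all demands if $\sum_{j:I_j\subseteq I}p_j\le\int_I\sigma$ for every interval $I=[r_i,d]$ with $p_i>0$ and $d\ge d_i$.*

Let $E_0$ be the optimal energy when all memory operations are deleted. Clearly $E_0\le\mathrm{OPT}_N$.

**Theorem 1** *Suppose that the jobs placed in memory are guaranteed to have load at most $\Gamma$, where $0<\Gamma<g$. Then there is a feasible online schedule with $g$-speed memory and energy at most*
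$$2\alpha^\alpha\Big(\frac{g}{g-\Gamma}\Big)^{\alpha-1}E_0 .$$

*Proof* Put $\beta=1-\Gamma/g$, and define $\delta\in(0,1)$ by $(1-\delta)^{-\alpha}=2$. Simulate OA on the workloads alone, and let $s(t)$ be its right-continuous speed. At each release, OA adopts the optimal plan for its remaining work, so $s$ is a nonincreasing step function between releases. OA meets all deadlines, and $\int s^\alpha\le\alpha^\alpha E_0$ (Bansal et al. 2007).

Let $t_1<t_2<\cdots$ be the distinct release times. At $t_k$, choose $\pi_k>0$ such that $\pi_ks(t_k)\le\delta2^{-k}w$ for every positive workload $w$ released so far. From $t_k$ until the next release, divide time into periods of length $\pi_k$. Reserve the first $(1-\beta)\pi_k$ time units of each period for memory operations and the rest for computation. Let $T$ be the set of times reserved for computation. For $t$ between $t_k$ and the next release,
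$$\beta(t-t_k-\pi_k)\le|T\cap[t_k,t]|\le\beta(t-t_k). \tag{2}$$

By (2), an interval $I$ that starts at a release time has at least $(1-\beta)|I|=\Gamma|I|/g$ time units outside $T$. By Fact 1, EDF completes all memory operations outside $T$.

On $[t_k,t]$, the function $s$ is a nonnegative combination of indicators of intervals starting at $t_k$, with total coefficient $s(t_k)$. The function $s^\alpha$ is also a nonnegative combination of such indicators. Hence (2) gives
$$\frac1\beta\int_{T\cap[t_k,t]}s\ \ge\int_{t_k}^ts-\pi_ks(t_k),\qquad \int_{T\cap[t_k,t]}s^\alpha\le\beta\int_{t_k}^ts^\alpha. \tag{3}$$

During $T$, compute in EDF order at speed $s(t)/((1-\delta)\beta)$. Consider $I=[r_i,d]\supseteq I_i$ with $w_i>0$, and let $W\ge w_i$ be the total workload inside $I$. Since OA is feasible, $\int_Is\ge W$. Summing the first inequality of (3) over the release times in $I$, we find that the available computation is at least $(W-\delta w_i)/(1-\delta)\ge W$. By Fact 1, all workloads are completed. By the second inequality of (3), the energy is at most $(1-\delta)^{-\alpha}\beta^{1-\alpha}\alpha^\alpha E_0$. □

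## 4 With-cache model

It remains to find the smallest load that an online placement can guarantee with $M$ slots. We begin with the lower bound, from which all our negative results follow.

**Lemma 1** *Let $m\ge0$, let $1=n_0<n_1<\dots<n_m$ be integers, and let $D>0$ satisfy $n_0+\dots+n_m+\lfloor M/D\rfloor\le N$. Put*
$$\Lambda=2+\sum_{i=1}^m\Big(1-D\,\frac{n_{i-1}}{n_i}\Big).$$
*If a possibly randomized $(g,M)$-algorithm exists, then $g\ge\Lambda$. If it is $R$-competitive, then*
$$g\Big(1-\tfrac12R^{-1/(\alpha-1)}\Big)\ge\Lambda .$$

*Proof* Fix $\eta>0$. The instance consists of phases, which occupy disjoint intervals of length $1+\eta$. We describe a phase in local time $[-\eta,1]$.

For $i=0,\dots,m$, batch $i$ consists of $n_i$ jobs with release time $-\eta/(i+1)$, deadline 1, workload 0 and memory operation time $1/n_i$. Put $a_i=n_0+\dots+n_{i-1}$, with $a_0=0$. Let $y_i$ be the expected number of jobs that the algorithm caches from batches $0,\dots,i$ of the phase. If $y_i>Da_i+\eta$, we *abandon* the phase after batch $i$, charge it $a_i$, and start a new phase. The number $y_i$ depends only on the algorithm and the jobs released so far, so the construction does not depend on the random choices.

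An offline schedule can serve an abandoned phase with as many slots as its charge: it caches batches $0,\dots,i-1$ and serves batch $i$ in $[0,1]$.

We claim that the total charge never exceeds $\lfloor M/D\rfloor$. Suppose that this holds at the start of a phase. Then the instance obtained by stopping after any batch of that phase is $N$-feasible, so the algorithm has cached at most $M$ jobs in expectation. If the phase is the $h$th to be abandoned and $B$ is the new total charge, then $DB+h\eta<M$. This proves the claim. It also gives $h<M/\eta$, so some phase passes batch $m$ without being abandoned. That phase will be the last.

With $y_{-1}=0$, the expected total memory operation time of the jobs cached in the last phase is
$$\sum_{i=0}^m\frac{y_i-y_{i-1}}{n_i}=\sum_{i=0}^{m-1}y_i\Big(\frac1{n_i}-\frac1{n_{i+1}}\Big)+\frac{y_m}{n_m}\le\eta+D\sum_{i=1}^m\frac{n_{i-1}}{n_i}.$$
The inequality follows by substituting $y_i\le Da_i+\eta$ in the middle expression. The batches have total memory operation time $m+1$, so at least $\Lambda-1-\eta$ of it is placed in memory, in expectation.

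Choose an integer $z\ge(M+1)/(2\eta)$. We complete the last phase in two ways.

- Instance $\mathcal J_1$ adds the job $J^*=(0,\frac12,1,0)$ and $z$ jobs $(0,1,0,\frac1{2z})$.
- Instance $\mathcal J_2$ adds the same jobs, followed by $z-1$ jobs $(\frac12,1,0,\frac1{2z})$.

In both instances, the offline schedule has enough slots to cache all batches of the last phase. In $\mathcal J_1$ it computes during $[0,\frac12]$ and performs the added memory operations afterwards, so $\mathrm{OPT}_N\le2^{\alpha-1}$. In $\mathcal J_2$ it computes during $[0,\frac1{2z}]$ and then performs them in order of release. Thus both instances are $N$-feasible.

Let $\tau$ be the time that the algorithm spends computing $J^*$. It has the same distribution in both instances. In $\mathcal J_2$, the added jobs placed in memory have expected total memory operation time at least $(2z-1-M)/(2z)\ge1-\eta$. Feasibility therefore requires
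$$g\,(1+\eta-\mathbb E\tau)\ge\Lambda-2\eta. \tag{4}$$
Since $\tau\ge0$ and $\eta$ is arbitrary, $g\ge\Lambda$.

In $\mathcal J_1$, the energy is at least $\tau^{1-\alpha}$. If the algorithm is $R$-competitive, Jensen's inequality gives $(\mathbb E\tau)^{1-\alpha}\le R\,2^{\alpha-1}$, that is, $\mathbb E\tau\ge\frac12R^{-1/(\alpha-1)}$. Substitute this in (4) and let $\eta\to0$. □

**Theorem 2** *If $g\le2$, then for all $N$ and $M$, no $(g,M)$-algorithm has a finite competitive ratio, even with randomization.*

*Proof* Apply Lemma 1 with $m=0$ and $D=M+1$. Then $\Lambda=2$, and a finite $R$ forces $g>2$. □

### 4.1 Fractional placement

We first compute, online, a fraction $x_j\in[0,1]$ of each job to be placed in memory. If $c_j=0$, set $x_j=1$. If $c_j>|I_j|$, set $x_j=0$; such a job necessarily belongs to $X$. The other jobs, with $0<c_j\le|I_j|$, are called *regular*.

For a set $S$ of regular jobs, let $f(S)$ be the largest total service that a unit-rate server can give them, when job $j$ may receive any amount up to $c_j$ within $I_j$. For $\theta>0$, define
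$$S_j(\theta)=\{i\le j: i\text{ is regular and }c_i\le\theta\},\qquad \Delta_j(\theta)=f(S_j(\theta))-f(S_{j-1}(\theta)).$$
For a regular job $j$ and $\theta\ge c_j$, the number $\Delta_j(\theta)$ measures how much of $j$ still fits if earlier operations longer than $\theta$ are ignored. In all other cases it is zero. The following properties are proved in the Appendix.

**Lemma 2** *The functions $\Delta_j$ have three properties.*

(P1) *For regular $j$, the restriction of $\Delta_j$ to $[c_j,\infty)$ is a nonincreasing, right-continuous step function with values in $[0,c_j]$.*

(P2) *For every $\theta$ and every interval $I$, we have $\sum_{j:I_j\subseteq I}\Delta_j(\theta)\le|I|$.*

(P3) *For every $\theta$, we have $\sum_{j\in S_n(\theta)}(c_j-\Delta_j(\theta))\le\sum_{j\in S_n(\theta)\cap X}c_j$.*

Fix a parameter $C\ge1$. For a regular job, set
$$x_j=C\int_{Cc_j}^\infty\frac{\Delta_j(\theta)}{\theta^2}\,d\theta. \tag{5}$$
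This is a weighted average of $\Delta_j(\theta)/c_j$ over $\theta\ge Cc_j$, so $x_j\in[0,1]$. It depends only on jobs $1,\dots,j$, and it can be evaluated with $O(j)$ maximum flow computations.

**Lemma 3** *On an $N$-feasible instance, $\sum_j(1-x_j)\le CN$.*

*Proof* For regular $j$, (P1) gives
$$1-x_j=C\int_{Cc_j}^\infty\frac{c_j-\Delta_j(\theta)}{\theta^2}\,d\theta\le C\int_{c_j}^\infty\frac{c_j-\Delta_j(\theta)}{\theta^2}\,d\theta .$$
Sum over the regular jobs and apply (P3) under the integral. In the resulting bound, each regular job $j\in X$ contributes $C\int_{c_j}^\infty c_j\theta^{-2}d\theta=C$. A nonregular job has $1-x_j=0$, or else has $1-x_j=1\le C$ and belongs to $X$. The total is at most $C|X|$. □

The load of the fractional placement is governed by the constant
$$\kappa(C)=\sup_{y>0}\frac{1-Ce^{-y}}{y}. \tag{6}$$

**Fact 2** *For $C\ge1$, $\kappa(C)$ is the unique solution in $(0,1]$ of $\kappa e^{1/\kappa-1}=C$. It is continuous in $C$, it satisfies $\kappa(1)=1$, and $\kappa(C)\ln C\to1$ as $C\to\infty$.*

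*Proof* By (6), $\kappa(C)$ is the least $k$ such that $ky+Ce^{-y}\ge1$ for all $y>0$. For $0<k\le1$, the infimum of the left side is $k\ln(C/k)+k$. This is at least 1 exactly when $ke^{1/k-1}\le C$. The function $ke^{1/k-1}$ decreases continuously from $\infty$ to 1 on $(0,1]$, which proves all claims but the last.

A positive numerator in (6) requires $y>\ln C$, so $\kappa(C)\le1/\ln C$. Taking $y=\ln(C\ln C)$ gives the matching asymptotic lower bound. □

For an interval $I$ and $0<a\le b$, write
$$\ell(I;a,b)=\sum_{j:\ I_j\subseteq I,\ a<c_j\le b}x_jc_j .$$

**Lemma 4** *For every interval $I$ and all $0<a\le b$,*

(a) $\ell(I;b/C,b)\le|I|$;

(b) $\ell(I;a,b)\le\big(1+\kappa(C)\ln(b/a)\big)|I|$.

*Proof* Only regular jobs contribute. If $b/C<c_j\le b$, then $c_j\le b\le Cc_j$. By (5) and (P1), $x_jc_j\le\Delta_j(Cc_j)\le\Delta_j(b)$. Now (a) follows from (P2).

For (b), we show that a regular job with $c_j\le b$ satisfies
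$$Cc_j\int_{Cc_j}^\infty\frac{\Delta_j(\theta)}{\theta^2}\,d\theta\le\Delta_j(b)+\kappa(C)\int_{c_j}^b\frac{\Delta_j(\theta)}{\theta}\,d\theta. \tag{7}$$
Both sides are linear in $\Delta_j$. By (P1), it suffices to check the inequality with $\Delta_j$ replaced by the indicator of $[c_j,u)$, where $c_j<u\le\infty$. The left side is then $\max\{0,1-Cc_j/u\}$. If $u>b$, the right side is at least 1. If $u\le b$, the right side is $\kappa(C)\ln(u/c_j)$, and the inequality follows from (6) with $y=\ln(u/c_j)$.

The left side of (7) equals $x_jc_j$. Summing (7) over the jobs counted in $\ell(I;a,b)$ and applying (P2) gives $\ell(I;a,b)\le|I|+\kappa(C)\int_a^b|I|\,d\theta/\theta$. □

### 4.2 With-cache model with constant memory speed

For constant $g$ we can afford to lose a constant factor in the number of slots, so a threshold rounding is enough.

---
**Algorithm 1** Threshold placement (parameters $C\ge1$ and $0<\varepsilon<1$)

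1. When job $j$ is released, compute $x_j$.
2. If $x_j\ge1-\varepsilon$, place $j$ in memory. Otherwise cache it.
---

**Lemma 5** *On an $N$-feasible instance, Algorithm 1 caches at most $CN/\varepsilon$ jobs. For every integer $m\ge1$, the jobs in memory have load at most*
$$\frac m{1-\varepsilon}+1+\frac N{C^m}.$$

*Proof* Every cached job has $1-x_j>\varepsilon$, so the first claim follows from Lemma 3.

Fix an interval $I$. A job in memory that is inside $I$ has $c_j\le|I|$ and $c_j\le x_jc_j/(1-\varepsilon)$. Apply Lemma 4(a) with $b=|I|/C^i$ for $i=0,\dots,m-1$. It shows that those jobs with $c_j>|I|/C^m$ contribute at most $m|I|/(1-\varepsilon)$. By (1), the others contribute at most $|I|+N|I|/C^m$. □

**Theorem 3** *Let $g>2$, and put $m=\lceil g\rceil-2$ and $\delta=g-m-1\in(0,1]$.*

(a) *There is a deterministic $2\alpha^\alpha(3g/\delta)^{\alpha-1}$-competitive $(g,M)$-algorithm with*
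$$M\le\frac{4m}{\delta}\Big(\frac3\delta\Big)^{1/m}N^{1+1/m}.$$

(b) *If $N\ge2^{m+2}$, then every $R$-competitive $(g,M)$-algorithm, even a randomized one, has*
$$M\ge\frac{\mu}{16m}\,N^{1+1/m},\qquad\text{where }\ \mu=\lceil g\rceil-g+\frac g2R^{-1/(\alpha-1)}>0 .$$

*Proof* (a) Run Algorithm 1 with $C=(3N/\delta)^{1/m}$ and $\varepsilon=\delta/(3m+\delta)$. Since $1/\varepsilon\le4m/\delta$, Lemma 5 gives the stated number of slots. The load is at most $(m+\delta/3)+1+\delta/3=g-\delta/3$. Theorem 1 gives the competitive ratio.

(b) Let $q=\lfloor(N/4)^{1/m}\rfloor$, so that $q\ge2$ and $q\ge N^{1/m}/8$. Take $n_i=q^i$ and $D=2M/N$. Then $\sum_in_i\le2q^m\le N/2$ and $M/D=N/2$, so Lemma 1 applies with $\Lambda=m+2-mD/q$. Its conclusion reads $mD/q\ge\mu$. Hence $M\ge\mu qN/(2m)$. □

### 4.3 With-cache model with nearly equal cache sizes

When $M=N$, the rounding may not lose a single slot. We therefore group similar jobs and round the running total of each group upwards. The groups need only distinguish memory operation times and deadlines, because the jobs already arrive sorted by release time.

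---
**Algorithm 2** Bucket placement (parameters $C\ge1$ and $0<\varepsilon\le1$)

Let $q=1+\varepsilon$ and $L_k=q^k/\varepsilon^2$ for $k\in\mathbb Z$. A regular job has *class* $k$ if $q^{k-1}<c_j\le q^k$. It belongs to *bucket* $(k,i)$ if, in addition, $d_j$ lies in the *cell* $((i-1)L_k,iL_k]$. Each bucket has a counter, initially 0.

1. When job $j$ is released, compute $x_j$. If $j$ is not regular, place it as $x_j\in\{0,1\}$ prescribes.
2. Otherwise, let $z$ be the counter of its bucket. Place $j$ in memory if $\lceil z+x_j\rceil>\lceil z\rceil$, and cache it if not. Then add $x_j$ to the counter.
---

**Lemma 6** *On an $N$-feasible instance, Algorithm 2 caches at most $CN$ jobs. If $N\ge3$ and $\varepsilon=(\ln N)^{-1/3}$, the jobs in memory have load at most*
$$\kappa(C)\ln N+O\big((\ln N)^{2/3}\ln\ln N\big),$$
*where the implied constant is absolute.*

*Proof* A bucket with counter $z$ has placed exactly $\lceil z\rceil\ge z$ jobs in memory. Hence at most $\sum_j(1-x_j)\le CN$ jobs are cached.

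Fix $I=[u,v]$, and write $L=|I|$ and $\kappa=\kappa(C)$. At most $L/L_k+2$ cells of class $k$ meet $I$. Consider the bucket of such a cell. Its jobs released at time $u$ or later form a suffix of its arrival sequence. The number of them placed in memory is therefore less than one plus the sum of their fractions $x_j$. All of them are inside $[u,v+L_k]$, and each has $c_j\le q^k<qc_j$. Thus the class-$k$ jobs in memory that are inside $I$ have total memory operation time at most
$$q\,\ell\big([u,v+L_k];q^{k-1},q^k\big)+\varepsilon^2L+2q^k. \tag{8}$$

By (1), the classes with $q^k\le L/N$ contribute at most $2L$ altogether. Classes with $q^{k-1}\ge L$ have no regular job inside $I$. We sum (8) over the remaining classes, which satisfy $L/N<q^k<qL$.

Since $\ln q\ge\varepsilon/2$, there are at most $2\varepsilon^{-1}\ln N+2$ such classes. Hence the last two terms of (8) sum to at most $(2\varepsilon\ln N+2+8/\varepsilon)L$.

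For those classes with $q^k\le\varepsilon^3L$, we have $L_k\le\varepsilon L$. By Lemma 4(b), their first terms sum to at most
$$q\,\ell\big([u,v+\varepsilon L];L/(2N),L\big)\le(1+\varepsilon)^2\big(1+\kappa\ln(2N)\big)L .$$
For those with $q^k>\varepsilon^3L$, we still have $L_k\le2L/\varepsilon^2$. By Lemma 4(b) and $\kappa\le1$, their first terms sum to at most
$$q\,\ell\big([u,v+2L/\varepsilon^2];\varepsilon^3L/2,2L\big)\le6\varepsilon^{-2}\big(1+\ln(4/\varepsilon^3)\big)L .$$

Altogether, the load is at most $\kappa\ln N+O\big(\varepsilon\ln N+\varepsilon^{-2}\ln(2/\varepsilon)\big)$. Substituting the value of $\varepsilon$ proves the lemma. □

**Theorem 4** *Let $M=M(N)$ satisfy $N\le M\le N^{1+o(1)}$, and put $G=\kappa(M/N)\ln N$. For every fixed $\eta\in(0,1)$ and all sufficiently large $N$, the following hold.*

(a) *If $g\ge(1+\eta)G$, there is a deterministic $2\alpha^\alpha(2+2/\eta)^{\alpha-1}$-competitive $(g,M)$-algorithm.*

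(b) *If $g\le(1-\eta)G$, there is no $(g,M)$-algorithm, even with randomization and unlimited energy.*

*In particular, $G=\ln N$ when $M=N$.*

*Proof* Put $\lambda=M/N$. If a claim failed for infinitely many $N$, it would fail along a sequence on which $\lambda$ tends to a limit $\lambda_0\in[1,\infty]$. We may therefore assume that this limit exists.

(a) By Theorem 1, it suffices to obtain load at most $(1+\eta/2)G$ with $M$ slots. If $\lambda_0<\infty$, then $\kappa(\lambda)$ is bounded away from zero. By Lemma 6, Algorithm 2 with $C=\lambda$ has load at most $(1+o(1))G$.

If $\lambda_0=\infty$, run Algorithm 1 with $\varepsilon=1/\ln\lambda$ and $C=\varepsilon\lambda$. It caches at most $CN/\varepsilon=M$ jobs. Apply Lemma 5 with $m=\lceil\ln N/\ln C\rceil$. Since $\ln N/\ln\lambda\to\infty$, the load is at most
$$\frac m{1-\varepsilon}+2=(1+o(1))\frac{\ln N}{\ln\lambda}.$$
By Fact 2, this is $(1+o(1))G$.

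(b) For $\varepsilon\in(0,1)$ and $q>1$, set
$$D=\frac\lambda{1-\varepsilon},\qquad n_0=1,\quad n_i=\lceil qn_{i-1}\rceil,\qquad m=\big\lfloor\log_q\big(\varepsilon(1-1/q)^2N\big)\big\rfloor .$$
In both choices below, $m\ge0$ for large $N$. Since $n_i\le qn_{i-1}+1$, we have $n_i\le q^i/(1-1/q)$. Hence $\sum_{i\le m}n_i\le q^m/(1-1/q)^2\le\varepsilon N$. Also $M/D=(1-\varepsilon)N$. By Lemma 1, every $(g,M)$-algorithm has $g\ge m(1-D/q)$.

If $\lambda_0<\infty$, fix $\varepsilon$ and $y>0$, and take $q=e^y$. Then
$$\frac{m(1-D/q)}{\ln N}\longrightarrow\frac{1-\lambda_0e^{-y}/(1-\varepsilon)}{y}.$$
By (6), suitable $y$ and $\varepsilon$ make this limit exceed $(1-\eta)\kappa(\lambda_0)$. The claim follows from the continuity of $\kappa$.

If $\lambda_0=\infty$, take $\varepsilon=\frac12$ and $q=\lambda\ln\lambda$. Then $D/q\to0$ and $m=(1+o(1))\ln N/\ln\lambda=(1+o(1))G$. □

**Remark** When all workloads are zero, the problem is preemptive single-machine scheduling with commitment on arrival. The online machine has speed $g$ and may reject $M$ jobs, given that a unit-speed machine needs to reject at most $N$. The inequality $g\ge\Lambda$ in Lemma 1 does not use the job $J^*$. Without $J^*$, the constructed instances have zero workloads and are agreeable, meaning that later jobs never have earlier deadlines. Therefore the speed threshold of Theorem 4, and the order of $M$ in Theorem 3 for nonintegral $g$, are also tight for this admission problem, already on agreeable instances.

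### 4.4 Uniform with-cache model

The lower bounds rely on memory operation times of different magnitudes. With equal times, neither the threshold at $g=2$ nor the logarithmic speed remains.

**Theorem 5** *In the uniform model, there are deterministic algorithms with the following guarantees.*

(a) *For $g>1$, a $2\alpha^\alpha\big(\frac{2g}{g-1}\big)^{\alpha-1}$-competitive $(g,M)$-algorithm with $M\le\frac{g+1}{g-1}N$.*

(b) *For $g>5$, a $2\alpha^\alpha\big(\frac g{g-5}\big)^{\alpha-1}$-competitive $(g,N)$-algorithm.*

*Proof* If the common memory operation time is zero, OA suffices. Otherwise take it as the unit of time, and let $C=1$. Then $x_j=\Delta_j(1)$ for every job, so (P2) gives $\sum_{j:I_j\subseteq I}x_j\le|I|$ for every interval $I$.

For (a), run Algorithm 1 with $\varepsilon=(g-1)/(g+1)$. It caches at most $N/\varepsilon$ jobs, and its load is at most $1/(1-\varepsilon)=(g+1)/2$.

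For (b), run Algorithm 2 with $\varepsilon=1$. It caches at most $N$ jobs. All regular jobs have class 0, and $L_0=1$. An interval with a regular job inside it has length $L\ge1$. By the counting that precedes (8), at most $(L+1)+(L+2)\le5L$ jobs inside it are in memory.

In both cases, Theorem 1 completes the proof. □

## 5 Conclusion

Filling the cache online is possible, at a price that can be stated precisely. At any fixed memory speed above 2, the cache must grow superlinearly, with an exponent that changes only at integer speeds. Keeping the cache at size $N$ requires memory that is faster by a factor of $(1+o(1))\ln N$. A single fractional placement, rounded in two ways, attains both bounds.

We have not determined the leading constant in Theorem 3 or the second-order term in Theorem 4. Our lower bounds also depend on placing each job at its release. It would be interesting to know how the trade-off changes when the placement may be postponed for a fixed fraction of the job's window.

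## Appendix: Proof of Lemma 2

*Proof* Cut the time axis at all release times and deadlines. Then $f(S)$ is the value of a maximum flow in the following network. The source is joined to each $j\in S$ with capacity $c_j$. Each job is joined to the pieces of its window with infinite capacity. Each piece is joined to the sink with capacity equal to its length. By the max-flow min-cut theorem,
$$f(S)=\min_{A\subseteq S}\Big(\Big|\bigcup_{j\in A}I_j\Big|+\sum_{j\in S\setminus A}c_j\Big).$$
Let $A$ and $A'$ attain the minimum for $S$ and $S'$. Use $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$. The length of a union of windows is submodular, and the total of the remaining terms is unchanged. Hence
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S'),$$
so $f$ is submodular. By its definition, $f$ is also nondecreasing, and adding job $j$ increases it by at most $c_j$.

For (P1), let $j$ be regular and $\theta\ge c_j$. Then $\Delta_j(\theta)$ is the increase in $f$ when $j$ is added to $S_{j-1}(\theta)$. This set grows with $\theta$, changes finitely often, and is right-continuous in $\theta$. Submodularity gives the claim.

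For (P2), let $Q$ be the set of jobs inside $I$. For $j\in Q$, submodularity gives
$$\Delta_j(\theta)\le f(S_j(\theta)\cap Q)-f(S_{j-1}(\theta)\cap Q).$$
Summed over $j\in Q$, the right side telescopes to $f(S_n(\theta)\cap Q)\le|I|$.

For (P3), telescoping gives $\sum_{j\in S_n(\theta)}\Delta_j(\theta)=f(S_n(\theta))$. The offline schedule completes the memory operations of all jobs outside $X$, so $f(S_n(\theta))\ge\sum_{j\in S_n(\theta)\setminus X}c_j$. Subtracting from $\sum_{j\in S_n(\theta)}c_j$ proves the claim. □
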